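\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
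\newcommand{\MI}{\mathrm{MI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\allowdisplaybreaks

\title{\bf Tests for flexible regression effects with a machine-learned nuisance function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.7in}

\begin{abstract}
In this paper, we ask how accurate a machine learning estimate of a nuisance function must be when the effect under test is also modelled flexibly. We work conditionally on the covariates, with Gaussian errors of known variance and a known bound $r$ on the empirical $L_2$ error of the estimate. For every set of alternatives, we show that a maximum of quadratic-form statistics is minimax optimal up to a factor $n^{o(1)}$ in signal size. We then determine, up to the same factor, the largest possible cost of the nuisance error. Among convex symmetric classes whose detection radius with known nuisance function is at most $\rho_0\in[Cn^{-1/2},n^{-1/4}]$, the worst detection radius is
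\[
\rho_0+r+\min\{n^{1/8}r^{1/2}\rho_0^{3/4},\,n^{-1/4}\}.
\]
The last term is absent for unrestricted linear effects, and more generally for sign-invariant convex classes, so that $r\le\rho_0$ suffices for them. The accuracy that suffices for all convex symmetric classes is $r\le n^{-1/4}\rho_0^{1/2}$. The proofs use a dimension-free inequality that bounds the higher Hermite coefficients of a convex function by its mean Hessian. We do not address the computational cost of the optimal tests.
\end{abstract}

\section{Introduction}

Let $Y\in\R$ be a response, $\bX\in\R^{p_1}$ the covariates of interest and $\bZ\in\R^{p_2}$ the nuisance covariates. We study the model
\begin{align}\label{model}
Y=f(\bX)+g(\bZ)+\epsilon,
\end{align}
where $f$ belongs to a given class $\cF$, the function $g$ is unknown, and neither $p_1$ nor $p_2$ is restricted. The hypotheses are
\begin{align}\label{H0}
\mathbb{H}_0:f=0,\qquad\text{versus}\qquad\mathbb{H}_1:f\in\cF\setminus\{0\}.
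\end{align}
For example, $\bX$ may be the genes of one pathway and $\bZ$ all other genes. In such problems $g$ is usually fitted by a machine learning (ML) method, about which little is known beyond its prediction error.

For linear effects $f(\bX)=\bX^\top\beta$, quadratic-form tests were developed by \cite{zhong2011} and \cite{guo2016}. They were extended to high-dimensional nuisance parameters by \cite{chen2023} and \cite{yang2022}. \cite{shi2023} allowed $g$ to be fitted by a general ML method on a separate sample, and added a power enhancement component in the manner of \cite{fan2015}. Their test needs no model for $\bX$ given $\bZ$. Suppose that the covariance matrix of $\bX$ is well conditioned and that $r$ is the $L_2$ error of the fit. Then their bias condition (their Assumption 2.3) holds when $r^2=o(\sqrt{p_1}/n)$, and $\sqrt{p_1}/n$ is also the order of the smallest squared signal that the test detects. In other words, a nuisance error is harmless as long as it is smaller than the detection radius. They end by asking for theory and methods when both blocks of covariates enter flexibly. This raises two questions. Are quadratic-form statistics and their maxima still enough? Does the same rule for the nuisance error hold?

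Several lines of work are relevant. The effect of black-box errors on the estimation of a scalar is well understood; see \cite{chernozhukov2018}, \cite{balakrishnan2023}, and for the partially linear model \cite{gu2026a}, \cite{gu2026b} and \cite{hu2026}. \cite{lundborg2024} test flexible effects with the help of a second nuisance regression, and prove optimality over smoothness classes. Without nuisance error, detection radii are known for many classes with a coordinate structure \citep{baraud2002,ingster2003,neykov2023,jia2025}. \cite{li2026} treat constrained detection with contaminated observations. Null hypotheses that are small balls are the subject of tolerant testing \citep{ingster2001,kania2025}, where the results concern particular norms and classes. These works do not answer the two questions for a general class $\cF$.

We answer both, up to a factor $n^\delta$ for every $\delta>0$. Throughout, we condition on the covariates and assume Gaussian errors with known variance and a known bound $r$ on the nuisance error. The first answer is positive. For every set of alternatives, a maximum of quadratic-form statistics, with critical values raised by $2nr^2$, is optimal up to that factor (Theorem \ref{thm:opt}).

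The second answer is negative, and we find the correct rule. Let $\cF$ be convex and symmetric, with detection radius at most $\rho_0\ge n^{-1/2}$ when $g$ is known. Up to the factor $n^\delta$, its detection radius is at most
\begin{align}\label{law}
\Psi_n(\rho_0,r)=\rho_0+r+\min\{n^{1/8}r^{1/2}\rho_0^{3/4},\,n^{-1/4}\}
\end{align}
(Theorem \ref{thm:upper}). For $Cn^{-1/2}\le\rho_0\le n^{-1/4}$, this bound is attained by a partially linear model with a convex constraint on $\beta$ (Theorem \ref{thm:lower}). So the accuracy that protects every convex symmetric class is the geometric mean of $\rho_0$ and the parametric rate $n^{-1/2}$. The weaker requirement $r\le\rho_0$ remains sufficient for sign-invariant classes (Theorem \ref{thm:sign}).

Section \ref{sec:quad} defines the tests and states their optimality. Section \ref{sec:convex} treats convex classes, and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

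\vspace{2mm}
{\noindent\bf Notations.}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of vectors, matrices and tensors. For $v\in\R^n$, let $\|v\|_n=\|v\|/\sqrt n$. The operator and nuclear norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_*$, and $\preceq$ is the positive semidefinite order. Projections are orthogonal, and $P_V$ is the projection onto $V$. The centred Euclidean ball of radius $b$ is $\B(b)$. We use $\KL$ for Kullback--Leibler divergence and $\MI$ for mutual information. Positive constants $c$ and $C$ depend only on their subscripts and may change from line to line.

\section{Quadratic-form test statistics and their optimality}\label{sec:quad}

Split the data into two parts. The first part $\cD_1$ is used to compute $\widehat g$ by any method. The second part consists of $(\bX_i,\bZ_i,Y_i)_{i=1}^n$. We condition on $\cD_1$ and on the covariates of the second part, and identify each function with its vector of $n$ values. The residuals $R_i=Y_i-\widehat g(\bZ_i)$ then satisfy
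\begin{align}\label{seq}
\bR=f+h+\bm\epsilon,\qquad h=g-\widehat g .
\end{align}

\begin{assumption}\label{as1}
Given $\cD_1$ and the covariates, $\bm\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known. We rescale so that $\sigma=1$.
\end{assumption}

\begin{assumption}\label{as2}
The nuisance error satisfies $\|h\|_n\le r$ for a known $r\ge0$.
\end{assumption}

Assumption \ref{as2} is all that we know about the ML method. By Markov's inequality, it holds with high probability when $r$ is a large multiple of the root mean squared prediction error. When the $\bZ_i$ are distinct, every vector in $\R^n$ is the restriction of a function of $\bZ$, so we regard all $h$ in this ball as possible. Accordingly, we call $\Theta\subset\R^n$ \emph{testable at accuracy $r$} if some test $\phi(\bR)\in[0,1]$ satisfies
\begin{align}\label{testable}
\sup_{\|h\|_n\le r}\E_h\phi+\sup_{f\in\Theta,\ \|h\|_n\le r}\E_{f+h}(1-\phi)\le\frac12 .
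\end{align}
Here the subscript is the mean of $\bR$, and the empty set counts as testable.

A \emph{list} is a finite family $\cL=\{(V_j,w_j)\}$ of subspaces of $\R^n$ and weights $w_j\ge1$ with $\sum_je^{-w_j}\le1$. With $d_j=\dim V_j$, define
\[
T_j=\bR^\top P_{V_j}\bR-d_j,\qquad x_j=w_j+\log(1/\alpha).
\]
The test $\phi_\cL$ rejects $\mathbb{H}_0$ if
\begin{align}\label{test}
T_j>2nr^2+2\sqrt{d_jx_j}+4x_j\quad\text{for some }j .
\end{align}
For $r=0$ this is a known-variance version of the tests of \cite{baraud2003}. In the linear model, a list made of the column space of the design and the spans of its individual columns gives an analogue of the power-enhanced test of \cite{shi2023}.

\subsection{Type-I error and power}

Put $\kappa(d,w)=\sqrt{dw}+w$, and define the signal-to-noise ratio
\begin{align}\label{snr}
\SNR(f;\cL,r)=\max_j\frac{\|P_{V_j}f\|^2}{nr^2+\kappa(d_j,w_j)} .
\end{align}
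The following proposition is a routine consequence of chi-squared tail bounds.

\begin{proposition}\label{prop:power}
Under Assumptions \ref{as1} and \ref{as2}, for every list $\cL$ and $\alpha\in(0,1)$, the type-I error of $\phi_\cL$ is at most $\alpha$. Its power is at least $1-\alpha$ whenever $\SNR(f;\cL,r)\ge33\log(e/\alpha)$.
\end{proposition}

\subsection{Optimality}

Our first theorem is a converse that holds for every set of alternatives.

\begin{theorem}\label{thm:opt}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Under Assumptions \ref{as1} and \ref{as2}, if $\Theta\subset\R^n$ is testable at accuracy $r$, then there is a list $\cL$ such that
\[
\SNR(f;\cL,r)\ge c_\delta n^{-\delta}\qquad\text{for all }f\in\Theta .
\]
In particular, $\phi_\cL$ has level $\alpha$ and power at least $1-\alpha$ against $\Lambda f$ for all $f\in\Theta$ and $\Lambda\ge C_{\alpha,\delta}n^{\delta}$. The same conclusion holds if \eqref{testable} is only assumed with its first supremum replaced by $\E_0\phi$.
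\end{theorem}

Thus the quantity $\sup_\cL\inf_{f\in\Theta}\SNR(f;\cL,r)$ decides testability, up to the factor $n^{\delta}$. Each alternative must have, in some listed subspace, more energy than both the nuisance error and the noise fluctuation.

A nuisance error can do harm in two ways: it can cause a false rejection, and it can cancel part of a true signal. The last sentence of the theorem says that a test which copes with the second can be replaced by one which copes with both.

\section{Tests for convex classes}\label{sec:convex}

We now suppose that $\cF$, viewed as a subset of $\R^n$, is nonempty, convex and symmetric ($\cF=-\cF$). This covers balls of any norm or seminorm, such as Sobolev balls, $\ell_1$-constrained linear or additive models, and symmetric convex hulls of trees or neurons. Its detection radius is
\[
\rho(\cF,r)=\inf\big\{\rho>0:\ \{f\in\cF:\|f\|_n\ge\rho\}\text{ is testable at accuracy }r\big\}.
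\]
Thus $\rho(\cF,0)$ is the radius of an oracle who knows $g$.

\subsection{Theoretical properties}

Recall the function $\Psi_n$ in \eqref{law}. Assumptions \ref{as1} and \ref{as2} are in force throughout this section.

\begin{theorem}\label{thm:upper}
Let $\cF$ be convex and symmetric, and let $\rho_0\ge\max\{\rho(\cF,0),n^{-1/2}\}$. Then for every design, every $r\ge0$ and every $\delta>0$,
\[
\rho(\cF,r)\le C_\delta n^\delta\,\Psi_n(\rho_0,r),
\]
and a test of the form \eqref{test} achieves this bound.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds whenever $Cn^{-1/2}\le\rho_0\le n^{-1/4}$ and $r\ge0$. There exist a design $\bX_1,\dots,\bX_n$ and a convex symmetric set $\mathcal{B}$ of coefficients for which $\cF=\{\bX^\top\beta:\beta\in\mathcal{B}\}$ satisfies
\[
\rho(\cF,0)\le\rho_0\qquad\text{and}\qquad\rho(\cF,r)\ge c\,\Psi_n(\rho_0,r).
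\]
\end{theorem}

The reason for the third term of $\Psi_n$ is as follows. In the least favourable design, every sufficiently large signal puts a small fraction of its energy in a fixed subspace of moderate dimension. The oracle detects the signal there. A nuisance error much smaller than the signal can cancel that fraction, and what remains is undetectable. Theorem \ref{thm:upper} says that no convex symmetric class can suffer more than this example does.

The third term is not needed when the class has a coordinate structure.

\begin{theorem}\label{thm:sign}
In Theorem \ref{thm:upper}, suppose also that $\cF$ is invariant under sign changes of the coordinates in some orthonormal basis of $\R^n$. Then $\rho(\cF,r)\le C_\delta n^\delta(\rho_0+r)$.
\end{theorem}

Linear spaces and ellipsoids have this invariance. The theorem therefore applies, for every design, to unrestricted linear effects and to balls of reproducing kernel Hilbert spaces.

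\subsection{Determination of the required accuracy}

Substituting powers of $n$ in Theorems \ref{thm:upper} and \ref{thm:lower} gives the exact exponent.

\begin{corollary}
Fix $1/4<\gamma_0<1/2$ and $\gamma_1>0$. The supremum of $\rho(\cF,n^{-\gamma_1})$, over all designs and all convex symmetric classes with $\rho(\cF,0)\le n^{-\gamma_0}$, equals $n^{-\gamma+o(1)}$, where
\[
\gamma=\min\Big\{\gamma_0,\ \gamma_1,\ \max\Big(\frac14,\ \frac{6\gamma_0+4\gamma_1-1}{8}\Big)\Big\}.
\]
In particular, $\gamma=\gamma_0$ if and only if $\gamma_1\ge1/4+\gamma_0/2$.
\end{corollary}

For instance, let the oracle radius be $n^{-2/5}$. For a sign-invariant class, a nuisance error of $n^{-2/5}$ leaves this exponent unchanged. For a general convex symmetric class, the same error can raise the radius to $n^{-3/8}$. To keep the exponent $2/5$ for all such classes, the error must be at most $n^{-9/20+o(1)}$.

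\section{Discussions and conclusions}\label{sec:disc}

The approach of \cite{shi2023} has two components: quadratic-form statistics combined through a maximum or a threshold, and a nuisance error below the detection radius. In model \eqref{seq}, the first extends to every class of alternatives. The second extends to sign-invariant convex classes, and for general convex symmetric classes it must be replaced by $r\le n^{-1/4}\rho_0^{1/2}$. Each of these statements holds up to a factor $n^{o(1)}$.

Three limitations remain. We do not know whether this factor can be replaced by a power of $\log n$. The lists in Theorem \ref{thm:opt} may be exponentially long. Finally, our guarantees and lower bounds are conditional on the covariates and assume Gaussian errors of known variance. They do not contain the random-design results of \cite{shi2023}, which allow an unknown variance and non-Gaussian errors. A version of \eqref{law} in that setting remains open.

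\appendix

\section{Preliminaries}

From now on we use Euclidean units and put $b=\sqrt n\,r$. The symbols $\xi,\xi',\xi_1,\xi_2,\dots$ denote standard normal vectors in $\R^n$, independent of each other and of the signals.

\begin{proof}[Proof of Proposition \ref{prop:power}]
Let $T+d$ be chi-squared with $d$ degrees of freedom and noncentrality $v$. By \citet[Lemma 8.1]{birge2001}, each of the events $T>v+2\sqrt{(d+2v)x}+2x$ and $T<v-2\sqrt{(d+2v)x}$ has probability at most $e^{-x}$. Hence so does each of
\[
T>2v+2\sqrt{dx}+4x\qquad\text{and}\qquad T<v/2-2\sqrt{dx}-4x .
\]
Under $\mathbb{H}_0$ we have $v\le b^2$, and a union bound gives the level. Under the alternative, take the index $j$ attaining \eqref{snr}. Since $x_j\le w_j\log(e/\alpha)$,
\[
v\ge\|P_{V_j}f\|^2/2-b^2>4b^2+8\sqrt{d_jx_j}+16x_j .
\]
So \eqref{test} holds with probability at least $1-e^{-x_j}\ge1-\alpha$.
\end{proof}

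We shall often use the Donsker--Varadhan inequality
\begin{align}\label{dv}
\E_\nu\Phi\le\KL(\nu\|\pi)+\log\E_\pi e^{\Phi}.
\end{align}
For a bounded random vector $\theta$, or for its law, let $D(\theta)$ be the Kullback--Leibler divergence of the law of $\theta+\xi$ from that of $\xi$. Put $D_t(\theta)=D(\sqrt t\,\theta)$. Let $O_t$ be $t\theta$ plus an independent standard Brownian motion at time $t$, and put $G_t=\E\|\E(\theta\mid O_t)\|^2$.

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[(a)] $D$ is invariant under orthogonal maps and is convex in the law of $\theta$.
\item[(b)] $D(\E(\theta\mid U))\le D(\theta)$ for every random variable $U$. Also, $D(\sum_ip_i\theta_i)\le\sum_ip_iD(\theta_i)$ for probability weights $p_i$ and arbitrarily dependent $\theta_i$.
\item[(c)] $\E(\theta\mid O_t)$ is a martingale, $D_t(\theta)=\frac12\int_0^tG_s\,ds$, and $\MI(\theta;O_t)\le t\,\E\|\theta\|^2/2$.
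\item[(d)] $D(\theta)\le\log\E e^{\ip{\theta}{\theta'}}$, where $\theta'$ is an independent copy of $\theta$.
\item[(e)] Every test satisfies $\E\phi(\theta+\xi)-\E\phi(\xi)\le\{D(\theta)/2\}^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is standard, (d) bounds the divergence by the second moment of the likelihood ratio, and (e) is Pinsker's inequality. For (c), $O_t$ is sufficient for the path up to time $t$, and $D_t(\theta)=t\,\E\|\theta\|^2/2-\MI(\theta;O_t)$. Now use the identity $\MI(\theta;O_t)=\frac12\int_0^t(\E\|\theta\|^2-G_s)\,ds$ of \cite{guo2005}.

For (b), let $\bar\theta=\E(\theta\mid U)$. Its log-likelihood ratio $F(y)=\log\E\exp(\ip{\bar\theta}{y}-\|\bar\theta\|^2/2)$ is convex, and $\E e^{F(\xi)}=1$. By Jensen's inequality and \eqref{dv},
\[
D(\bar\theta)=\E F(\bar\theta+\xi)\le\E F(\theta+\xi)\le D(\theta).
\]
For the second claim, apply this to $\theta_J$, where $J$ is an independent index with law $(p_i)$, and use (a).
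\end{proof}

Call $\cA\subset\R^n$ \emph{visible} if $D_2(\pi)\ge1/2$ for every finitely supported law $\pi$ on $\cA$. By parts (c) and (e), either hypothesis of Theorem \ref{thm:opt} implies that $\Theta+\B(b)$ is visible.

We also use Parseval's identity for Hermite expansions. Let $\Phi$ be a smooth tensor-valued function on $\R^n$ that is bounded together with each of its derivatives. For $0<u\le1$, the component of degree $l$ of the function $\xi\mapsto\E_{\xi'}\Phi(\sqrt u\,\xi+\sqrt{1-u}\,\xi')$ has mean squared norm
\begin{align}\label{parseval}
u^l\,\|\E\nabla^l\Phi(\xi)\|^2/l!\,.
\end{align}

\section{An inequality for convex functions}

\begin{proposition}\label{prop:convex}
Let $F:\R^n\to\R$ be convex and smooth, with bounded derivatives of each positive order and $\E\|\nabla F(\xi)\|^2\le1$. Put $H_j=\E\nabla^jF(\xi)$. Then for every $j\ge3$,
\[
\|H_j\|^2\le C_j\|H_2\|^{1/(3j-4)},
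\]
where $C_j$ does not depend on $n$.
\end{proposition}

For monotone Boolean functions, the first Fourier level controls the other low levels \citep{talagrand1996,benjamini1999}. Proposition \ref{prop:convex} is a counterpart for convex functions, in line with the analogy developed by \cite{de2022}. We need two lemmas. The Cauchy--Schwarz step in the first is closely related to the operator inequality of \cite{lin2023}.

\begin{lemma}\label{lem:mono}
Let $W=W(\xi)$ be a symmetric matrix with $0\preceq W\preceq I$ and $\E W\preceq\tau I$. Then $\|\E(W\otimes W\otimes\xi\xi^\top)\|_\op\le2\sqrt\tau$.
\end{lemma}

\begin{proof}
Call this operator $K_0$, and put $K_1=\E(W\otimes I\otimes\xi\xi^\top)$ and $K_2=\E(I\otimes W\otimes\xi\xi^\top)$. Then $0\preceq K_0\preceq K_i\preceq I$ for $i=1,2$. Therefore
\[
\|K_0\|_\op^2\le\|K_0^{1/2}K_1K_0^{1/2}\|_\op=\|K_1^{1/2}K_0K_1^{1/2}\|_\op\le\|K_1^{1/2}K_2K_1^{1/2}\|_\op\le\|K_1K_2\|_\op .
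\]
Define $N_i$ as $K_i$, with $\xi\xi^\top-I$ in place of $\xi\xi^\top$. Then $\|K_i-N_i\|_\op\le\tau$ and $\|N_i\|_\op\le1$, so $\|K_1K_2\|_\op\le2\tau+\|N_1N_2\|_\op$.

Let $E_{kl}=\E\{(\xi\xi^\top-I)_{kl}W\}$. Bessel's inequality for Hermite polynomials of degree two gives, for every vector $v$,
\[
\sum_{k,l}\|E_{kl}v\|^2\le2\,\E\|Wv\|^2\le2\tau\|v\|^2 .
\]
Write $x=\sum_kx_k\otimes e_k$ and $y=\sum_my_m\otimes e_m$, where $(e_k)$ is the standard basis of the third factor. Then
\[
\ip{x}{N_1N_2y}=\sum_{k,l,m}\ip{x_k}{(E_{kl}\otimes E_{lm})y_m}
=\sum_{k,l,m}\ip{(I\otimes E_{lm})x_k}{(E_{kl}\otimes I)y_m}.
\]
By Cauchy--Schwarz this is at most $2\tau\|x\|\|y\|$. Hence $\|K_0\|_\op^2\le4\tau$.
\end{proof}

For a tensor $A$, let $A[x]$ be its contraction with $x$ in the last factor. For a symmetric tensor $A$ of order $m$ and a projection $W$, define
\[
e(A,W)=\big\|\{(I-W)^{\otimes(m-1)}\otimes I\}A\big\|^2 .
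\]

\begin{lemma}\label{lem:step}
Let $A$ be a symmetric tensor of order $m+1\ge3$, let $W=W(\xi)$ be a projection, and let $\tau>0$. Let $W^\circ$ be the spectral projection of $\E W$ for its eigenvalues above $\tau$. Then $W^\circ\preceq\E W/\tau$ and
\[
e(A,W^\circ)\le2m\,\E e(A[\xi],W)+2m^2\sqrt\tau\,\|A\|^2 .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Put $Q^\circ=I-W^\circ$ and $A^\circ=\{(Q^\circ)^{\otimes m}\otimes I\}A$, so that
\[
e(A,W^\circ)=\|A^\circ\|^2=\E\ip{A[\xi]}{A^\circ[\xi]} .
\]
Let $W_{(k)}$ denote $W$ acting on the $k$th of $m$ factors. Expand the identity as $\prod_k\{W_{(k)}+(I-W_{(k)})\}$, and let $\Pi$ be the sum of the terms that use $W$ in at most one factor. This is a projection, and
\[
\Pi\preceq\sum_k\prod_{l\ne k}(I-W_{(l)}),\qquad I-\Pi\preceq\sum_{k<l}W_{(k)}W_{(l)} .
\]
By the symmetry of $A$, the first bound gives $\|\Pi A[\xi]\|^2\le m\,e(A[\xi],W)$. Next, $\E(Q^\circ WQ^\circ)\preceq\tau I$, so Lemma \ref{lem:mono} applied to $Q^\circ WQ^\circ$ gives
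\[
\E\|W_{(k)}W_{(l)}A^\circ[\xi]\|^2\le2\sqrt\tau\,\|A^\circ\|^2 .
\]
Thus $\E\|(I-\Pi)A^\circ[\xi]\|^2\le m^2\sqrt\tau\|A^\circ\|^2$. Splitting the inner product with $\Pi$ and $I-\Pi$, we obtain
\[
\|A^\circ\|^2\le\{m\,\E e(A[\xi],W)\}^{1/2}\|A^\circ\|+m\tau^{1/4}\|A\|\|A^\circ\| ,
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
By \eqref{parseval}, $\|H_l\|^2\le(l-1)!$ for all $l\ge1$. Put $i=j-2$ and $M=H_j[\xi_1]\cdots[\xi_i]$, a random symmetric matrix. Let $S$ be the positive semidefinite matrix with $x^\top Sx=\|H_j[x]\|^2$, and let $B=S^{1/2}$. Then $\|B\|=\|H_j\|\le C_j$.

\emph{Step 1: $M$ is nearly dominated by a positive semidefinite matrix with small mean.}
Fix $0<u\le1/(2j)$. For $s\in\{-1,1\}^i$, put
\[
N_s=\E_{\xi'}\nabla^2F\Big(\sqrt u\sum_{l\le i}s_l\xi_l+\sqrt{1-iu}\,\xi'\Big),
\]
and let
\[
\bar N=2^{-i}\sum_sN_s,\qquad N=2^{-i}\sum_ss_1\cdots s_iN_s .
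\]
Convexity gives $N_s\succeq0$, so $-\bar N\preceq N\preceq\bar N$. Also $\E\bar N=H_2$. By \eqref{parseval}, the component of $N_s$ of total degree $l$ has mean squared norm at most $(l+1)(iu)^l$. In particular $\E\|\bar N\|^2\le4$.

The matrix $N$ is the part of $N_{(1,\dots,1)}$ that is odd in each of $\xi_1,\dots,\xi_i$. It has no component of degree below $i$. Its component of degree $i$ is multilinear, and equals $u^{i/2}M$ by Gaussian integration by parts. Hence
\begin{align}\label{approx}
\E\|M-u^{-i/2}N\|^2\le u^{-i}\sum_{l>i}(l+1)(iu)^l\le C_ju .
\end{align}

\emph{Step 2: a projection that captures $M$ and has small weight under $S$.}
Fix $\mu>0$. Let $W$ project onto the positive eigenspace of $\bar N-\mu B$, and put $Q=I-W$. Then
\[
W\bar NW\succeq\mu WBW,\qquad W\bar NQ=\mu WBQ,\qquad 0\preceq Q\bar NQ\preceq\mu QBQ .
\]
Expanding in blocks gives $\ip{B}{\bar N}\ge\mu\|WBW\|^2+2\mu\|WBQ\|^2\ge\mu\,\tr(SW)$. Therefore
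\begin{align}\label{thin}
\E\,\tr(SW)\le C_j\|H_2\|/\mu .
\end{align}
Write $N=\bar N^{1/2}K\bar N^{1/2}$ with $\|K\|_\op\le1$. H\"older's inequality for Schatten norms gives
\[
\|QN\|^2\le\|Q\bar NQ\|\,\|\bar N\|\le\mu\|B\|\,\|\bar N\| .
\]
Together with \eqref{approx}, this yields
\begin{align}\label{base}
\E e(M,W)=\E\|QM\|^2\le C_j(u+\mu u^{-i}).
\end{align}

\emph{Step 3: removing the Gaussian vectors.}
Apply Lemma \ref{lem:step} to $\xi_i$ conditionally on $\xi_1,\dots,\xi_{i-1}$. Apply it next to $\xi_{i-1}$ with the projection just obtained, and continue down to $\xi_1$. At each stage the contracted tensor has mean squared norm $\|H_j\|^2$. From \eqref{thin} and \eqref{base} we obtain a nonrandom projection $W_0$ with
\[
e(H_j,W_0)\le C_j(u+\mu u^{-i}+\sqrt\tau),\qquad\tr(SW_0)\le C_j\|H_2\|\mu^{-1}\tau^{-i}.
\]
By symmetry, $\|H_j\|^2\le e(H_j,W_0)+(j-1)\tr(SW_0)$. The choices $\mu=u^{i+1}$ and $\tau=u^2$ now give
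\[
\|H_j\|^2\le C_j\big(u+\|H_2\|u^{-(3j-5)}\big).
\]
Take $u=\|H_2\|^{1/(3j-4)}/(2j)$, or let $u\downarrow0$ if $H_2=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}

We first find one useful subspace for a given prior.

\begin{lemma}\label{lem:one}
For every $\delta>0$ there is $c_\delta>0$ such that the following holds with $\lambda=c_\delta n^{-\delta}$. If $\pi$ is a finitely supported law on $\B(\sqrt n)$ with $D_2(\pi)\ge1/2$, then there are a subspace $V$ and an integer $w\ge1$ with
\[
\pi\big\{\|P_V\theta\|^2\ge\lambda\,\kappa(\dim V,w)\big\}\ge e^{-w}.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil2/\delta\rceil$, $L=4^m$ and $K=L^{q+1}$. The integer $m\ge1$ will be chosen in Step 3 and depends only on $q$.

\emph{Step 1: choice of a scale and a reweighted prior.}
Define $\Gamma(t)=\max_\nu\{D_t(\nu)-\frac14\KL(\nu\|\pi)\}$, where $\nu$ ranges over laws on the support of $\pi$. For $t\ge2$ we have $1/2\le\Gamma(t)\le tn/2$. Let $t$ be the first of $2,2L,2L^2,\dots$ with $\Gamma(Lt)\le K\Gamma(t)$. If the first $l$ candidates fail, then $L^{l(q+1)}/2\le L^ln$. So $t$ exists and $t\le2(2n)^{1/q}$.

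Let $\nu$ maximize
\[
J(\nu)=2KD_t(\nu)+D_{Lt}(\nu)-\tfrac12\KL(\nu\|\pi).
\]
Evaluating $J$ at the maximizer for $\Gamma(t)$ gives $J(\nu)\ge2K\Gamma(t)$. Moreover, $D_{Lt}(\nu)\le K\Gamma(t)+\frac14\KL(\nu\|\pi)$. These two inequalities imply $K\Gamma(t)+\frac14\KL(\nu\|\pi)\le2KD_t(\nu)$, and so
\begin{align}\label{nu}
D_t(\nu)\ge\tfrac14,\qquad\KL(\nu\|\pi)\le8KD_t(\nu),\qquad D_{Lt}(\nu)\le2KD_t(\nu).
\end{align}

From now on $\theta\sim\nu$. Let $\varphi$ be a real function with $\E\varphi(\theta)=0$, and put $\nu_\pm=(1\pm\varepsilon\varphi)\nu$. Let $U$ be a fair sign such that $\theta\sim\nu_U$ given $U$. By the chain rule and the maximality of $\nu$,
\[
0\ge\tfrac12\{J(\nu_+)+J(\nu_-)\}-J(\nu)=2K\,\MI(U;O_t)+\MI(U;O_{Lt})-\tfrac12\MI(U;\theta).
\]
Expanding to second order in $\varepsilon$ gives $\Var\{\E(\varphi\mid O_{Lt})\}\le\frac12\Var(\varphi)$. This is the passage from strong data processing to maximal correlation in \cite{ahlswede1976}. Summing over coordinates, for every tensor-valued $\varphi$ and every estimator $\widehat\varphi$ based on $O_{Lt}$,
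\begin{align}\label{maxcor}
\E\|\varphi(\theta)-\E\varphi(\theta)\|^2\le2\,\E\|\varphi(\theta)-\widehat\varphi\|^2 .
\end{align}

Let $\gamma(s)=sG_s$, which is nondecreasing. Lemma \ref{lem:D}(c) gives $2D_s(\nu)\le\gamma(s)\le2D_{2s}(\nu)$. By \eqref{nu}, $\gamma(2^mt)\le\gamma(Lt/2)\le2K\gamma(t)$. Hence some $s\in\{t,2t,\dots,2^{m-1}t\}$ satisfies
\[
\gamma(2s)\le K_0\gamma(s),\qquad K_0=2^{2q+3}.
\]
Note that $K_0$ does not depend on $m$. Put $\vartheta=\sqrt s\,\theta$ and $G=\gamma(s)$. Then
\begin{align}\label{G}
G\ge\tfrac12,\qquad\KL(\nu\|\pi)\le4KG,\qquad s\le2^m(2n)^{1/q}.
\end{align}

\emph{Step 2: the posterior mean has a component of low degree.}
Let $F(y)=\log\E\exp(\ip{\vartheta}{y}-\|\vartheta\|^2/2)$. Its gradient and Hessian are the posterior mean and covariance of $\vartheta$ given $\vartheta+\xi=y$, and all its derivatives of positive order are bounded. Put $A_j(x)=\E\nabla^jF(x+\xi)$ and $v_l=\E\|A_{l+1}(\vartheta)\|^2/l!$. By \eqref{parseval}, $\sum_{l\ge0}v_l=G$.

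The vector $z=\E_{\xi'}\nabla F(\vartheta+(\xi+\xi')/\sqrt2)$ is a function of $\vartheta+\xi/\sqrt2$. It satisfies $\E\ip{z}{\vartheta}=G$ and $\E\|z\|^2=\sum_l2^{-l}v_l$. Conditioning on $\vartheta+\xi/\sqrt2$ and using Cauchy--Schwarz,
\[
G^2\le sG_{2s}\sum_l2^{-l}v_l\le K_0G\sum_l2^{-l}v_l .
\]
The terms with $l\ge2q+4$ contribute at most $G/(2K_0)$ to the last sum. So for some $1\le j\le2q+4$,
\[
\E\|A_j(\vartheta)\|^2\ge v_{j-1}\ge G/(4K_0).
\]

\emph{Step 3: this component hardly depends on $\vartheta$.}
Observing $O_{Lt}$ is equivalent to observing $\vartheta+\sqrt u\,\xi$ with $u=s/(Lt)\le2^{-m}$. By \eqref{parseval}, the estimator $\E_{\xi'}\nabla^jF(\vartheta+\sqrt u\,\xi+\sqrt{1-u}\,\xi')$ of $A_j(\vartheta)$ has mean squared error
\[
\sum_{l\ge1}u^l\,\frac{(j+l-1)!}{l!}\,v_{j+l-1}\le C_j2^{-m}G .
\]
Choose $m$ so that this is at most $G/(16K_0)$ for all $j\le2q+4$. Put $H_l=\E A_l(\vartheta)$. By \eqref{maxcor}, $\|H_j\|^2\ge G/(8K_0)$.

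The function $\bar F(y)=\E F(\vartheta+y)$ is convex, with $\E\nabla^l\bar F(\xi)=H_l$ and $\E\|\nabla\bar F(\xi)\|^2\le G$. If $j\ge3$, apply Proposition \ref{prop:convex} to $\bar F/\sqrt G$. In all cases we conclude that
\[
\|H_1\|^2\ge c_\delta G\qquad\text{or}\qquad\|H_2\|^2\ge c_\delta G .
\]

\emph{Step 4: the subspace.}
In the first case, let $V$ be the line spanned by $H_1=\E\vartheta$. Then $\E\|P_V\vartheta\|^2\ge c_\delta G$.

In the second case, $H_2$ is the mean posterior covariance. Comparison with the estimators $\vartheta+\xi$ and $0$ gives $H_2\preceq I$ and $H_2\preceq\E\vartheta\vartheta^\top$. Let $1\ge\mu_1\ge\dots\ge\mu_n\ge0$ be its eigenvalues. Since $\sum_{d\le n}1/d\le\log(en)$, some $d$ has $d\mu_d^2\ge c_\delta G/\log(en)$. Let $V$ be the span of the first $d$ eigenvectors. Then
\[
\E\|P_V\vartheta\|^2\ge d\mu_d\ge\tfrac12\kappa(d,d\mu_d^2).
\]
In both cases, with $d=\dim V$, \eqref{G} gives
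\begin{align}\label{mass}
\E_\nu\|P_V\theta\|^2\ge\frac{c_\delta\,\kappa(d,G)}{n^{1/q}\log(en)} .
\end{align}

Suppose that the conclusion of the lemma fails for this $V$. Define $\tau(\theta)\ge0$ by $\|P_V\theta\|^2=\lambda\kappa(d,\tau(\theta))$. Then $\pi(\tau\ge w)\le e^{-w}$ for all integers $w\ge0$, so $\E_\pi e^{\tau/2}\le e^{3/2}$. By \eqref{dv} and \eqref{G}, $\E_\nu\tau\le(8K+6)G$. Since $\kappa(d,\cdot)$ is concave,
\[
\E_\nu\|P_V\theta\|^2\le(8K+6)\lambda\,\kappa(d,G).
\]
As $1/q\le\delta/2$, this contradicts \eqref{mass} when $\lambda n^\delta$ is small enough.
\end{proof}

Theorem \ref{thm:opt} follows from the next proposition and Proposition \ref{prop:power}.

\begin{proposition}\label{prop:cover}
If $\cA=\Theta+\B(b)$ is visible, then for every $\delta>0$ there is a list $\cL$ with $\SNR(f;\cL,r)\ge c_\delta n^{-\delta}$ for all $f\in\Theta$.
\end{proposition}

\begin{proof}
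We may assume $\delta\le1$. Since $\delta$ is arbitrary, we may lose powers of $\log(en)$.

\emph{Step 1: a list without the term $b^2$.}
Take $\lambda\le1/2$ as in Lemma \ref{lem:one}. Let $\Omega$ be a maximal $(\sqrt\lambda/2)$-separated subset of $\cA\cap\B(\sqrt n)$. By a volume bound, $|\Omega|\le e^{\ell_0}$, where $\ell_0=n\log(1+4\sqrt{n/\lambda})$.

Apply Lemma \ref{lem:one} to the uniform law on $\Omega$, remove the points in the resulting event, and repeat until no point is left. This gives pairs $(V_j,t_j)$, where the $j$th pair removes at least a fraction $e^{-t_j}$ of the remaining points. Hence
\[
\sum_je^{-t_j}\le\sum_{k\le|\Omega|}1/k\le1+\ell_0 .
\]
Add the pair $(\R^n,1)$, which handles the points outside $\B(\sqrt n)$. By the triangle inequality, every $x\in\cA$ has an index $j$ with $\|P_{V_j}x\|^2\ge\lambda\kappa(d_j,t_j)/4$.

Put $w_j=t_j+\log(8+4\ell_0)$ and $\kappa_j=\kappa(d_j,w_j)$. Then $\sum_je^{-w_j}\le1/4$, and with $\lambda_1=c_\delta\lambda/\log(en)\le1$,
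\begin{align}\label{cover}
\text{every }x\in\cA\text{ has an index }j\text{ with }\|P_{V_j}x\|^2\ge\lambda_1\kappa_j .
\end{align}

\emph{Step 2: the final list.}
For a set $S$ of indices, write $V_S=\sum_{j\in S}V_j$, $d_S=\sum_{j\in S}d_j$ and $w_S=\sum_{j\in S}w_j$. For each pair of disjoint sets $S',S''$ with $S''\ne\emptyset$, put in $\cL$ the orthogonal complement of $V_{S'}$ in $V_{S'\cup S''}$, with weight $w_{S'\cup S''}$. This is a list, because
\[
\sum e^{-w_{S'\cup S''}}\le\prod_j(1+2e^{-w_j})-1\le e^{1/2}-1<1 .
\]

\emph{Step 3: collecting energy above $b^2$.}
Fix $f\in\Theta$ and start from $S=\emptyset$. While $\|P_{V_S}f\|\le b$, the point $f-P_{V_S}f$ lies in $\cA$; add to $S$ the index that \eqref{cover} gives for it. This increases $\|P_{V_S}f\|^2$ by at least $\lambda_1\kappa_j$. The procedure therefore stops at a set $S$ with
\begin{align}\label{energy}
\|P_{V_S}f\|^2\ge\frac12\Big(b^2+\lambda_1\sum_{j\in S}\kappa_j\Big).
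\end{align}

Partition $S$ according to the value of $k=\lfloor\log_2\max(d_j/w_j,1)\rfloor$. There are at most $\ell=1+\log_2n$ nonempty classes. In a class $S''$ with value $k$ we have $d_{S''}\le2^{k+1}w_{S''}$ and $\kappa_j\ge2^{k/2}w_j$. So
\[
\kappa(d_{S''},w_{S''})\le3\sum_{j\in S''}\kappa_j .
\]
Order the classes by increasing $w_{S''}$, and pair each with the union $S'$ of the earlier ones. The corresponding members $(V,w)$ of $\cL$ form an orthogonal decomposition of $V_S$. Each has $\dim V\le d_{S''}$ and $w\le\ell w_{S''}$. Summing over these members, \eqref{energy} gives
\[
\sum\|P_Vf\|^2\ge\frac{\lambda_1}{6\ell}\sum\{b^2+\kappa(\dim V,w)\}.
\]
Hence $\SNR(f;\cL,r)\ge\lambda_1/(6\ell)$.
\end{proof}

\section{Proofs for Section \ref{sec:convex}}

Put $a_0=\sqrt n\,\rho_0\ge1$ and $\Theta_a=\{f\in\cF:\|f\|\ge a\}$. Then
\[
\sqrt n\,\Psi_n(\rho_0,r)=a_0+b+\min\{b^{1/2}a_0^{3/4},n^{1/4}\}.
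\]
When $\rho(\cF,0)\le\rho_0$, there is a test $\phi_0$ with
\begin{align}\label{oracle}
\E_0\phi_0\le\tfrac12,\qquad\E_f\phi_0\ge\E_0\phi_0+\tfrac12\quad\text{for all }f\in\Theta_{2a_0}.
\end{align}

\subsection{Proof of Theorem \ref{thm:upper}}

The next lemma turns a small divergence into a bounded second moment. It combines the isometry of \cite{bargmann1961} with Jensen's formula.

\begin{lemma}\label{lem:second}
Let $\pi$ be a law on a finite set $\Omega\subset\R^n$. There is a law $\pi^*$ on $\Omega$ such that $\log\E e^{\ip{\omega}{\omega'}}\le D_2(\pi)$ for independent $\omega,\omega'\sim\pi^*$.
\end{lemma}

\begin{proof}
Let $\pi^*$ minimize $\cE=\E e^{\ip{\omega}{\omega'}}$, and put $\psi(z)=\E e^{\omega^\top z}$ for $z\in\mathbb{C}^n$. The first-order condition for the minimum gives $\psi(x)\ge\cE$ for all $x\in\Omega$.

Let $\zeta=(\xi+\sqrt{-1}\,\xi')/\sqrt2$. A Gaussian integral gives $\E|\psi(\zeta)|^2=\cE$. The law of $\zeta$ is invariant under multiplication by complex numbers of modulus one. So Jensen's formula for the entire function $z\mapsto\psi(x+z\zeta)$ of one variable gives $\E\log|\psi(x+\zeta)|\ge\log\psi(x)$.

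For $\theta\sim\pi$, the divergence of the law of $\theta+\zeta$ from that of $\zeta$ is $D_2(\pi)$. By \eqref{dv},
\[
2\log\cE\le\E\log|\psi(\theta+\zeta)|^2\le D_2(\pi)+\log\cE .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:visible}
There is an absolute constant $C$ such that, under the conditions of Theorem \ref{thm:upper}, $\Theta_a+\B(b)$ is visible whenever $a\ge C(a_0+b+b^{1/2}a_0^{3/4})$.
\end{proposition}

\begin{proof}
Suppose not. We shall construct a prior on $\cF$ that contradicts \eqref{oracle}.

By Lemma \ref{lem:second}, there is a finitely supported $\omega\in\Theta_a+\B(b)$ with $\E e^{\ip{\omega}{\omega'}}\le2$. Fix a decomposition of each support point, and multiply by an independent fair sign. This gives
\[
\eta=\theta+h,\qquad\theta\in\Theta_a,\qquad\|h\|\le b,\qquad\E h=0,\qquad\|\eta\|\ge a/2 .
\]
All moments $\E\ip{\omega}{\omega'}^l=\|\E\omega^{\otimes l}\|^2$ are nonnegative. Hence, for an independent copy $\widetilde\eta$,
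\begin{align}\label{overlap}
\E e^{\ip{\eta}{\widetilde\eta}}=\E\cosh\ip{\omega}{\omega'}\le2,\qquad\E e^{|\ip{\eta}{\widetilde\eta}|}\le4 .
\end{align}
In particular, $D(\eta)\le\log2$.

\emph{Step 1: averaging.}
Let $k=\lfloor10^{-5}a^2/a_0^2\rfloor$. If $C$ is large, then $k\ge1$ and
\begin{align}\label{k}
k\le10^{-5}a^2,\qquad b^4\le10^{-5}k^3a^2 .
\end{align}
The second inequality is where the condition $a\ge Cb^{1/2}a_0^{3/4}$ is used. Let $\Xi=(\eta_i,\theta_i,h_i)_{i\le k}$ consist of independent copies, with averages $\bar\eta,\bar\theta,\bar h$. Then $\bar\theta\in\cF$, $\E\|\bar h\|^2\le b^2/k$, and $D(\bar\eta)\le\log2$ by Lemma \ref{lem:D}(b).

\emph{Step 2: matching the nuisance parts.}
We condition on a noisy observation of $\bar h$, as in the measure decompositions of \cite{eldan2020} and \cite{elalaoui2022}. Define $O_t$ and $G_t$ for the signal $\bar h$. Since $0\le G_t\le b^2/k$, some integer $0\le t\le b^2/k$ has $G_{t+1}-G_t\le1$. Put $\widehat h=\E(\bar h\mid O_t)$. Applying Lemma \ref{lem:D}(a), and then (c) conditionally on $O_t$,
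\[
D(\bar h-\widehat h)\le\frac12\int_0^1(G_{t+s}-G_t)\,ds\le\frac12 .
\]
Also $\MI(\Xi;O_t)\le b^4/(2k^2)$.

Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $O_t$, and put
\[
\Delta=\frac{\bar\theta-\bar\theta'}{20}=\frac1{20}\big\{\bar\eta-\bar\eta'-(\bar h-\widehat h)+(\bar h'-\widehat h)\big\}.
\]
Then $\Delta\in\cF$. Lemma \ref{lem:D}(b), with weight $16/20$ on the zero vector, gives
\begin{align}\label{small}
D(\Delta)\le(2\log2+1)/20<0.12 .
\end{align}

\emph{Step 3: $\Delta$ is large.}
Each of $\Xi$ and $\Xi'$ has independent components. Hence
\[
\sum_{i,l}\MI(\eta_i;\eta_l')\le\MI(\Xi;\Xi')\le\MI(\Xi;O_t)\le b^4/(2k^2).
\]
By \eqref{dv} and \eqref{overlap}, $\E|\ip{\eta_i}{\eta_l'}|\le\MI(\eta_i;\eta_l')+\log4$, and $\E|\ip{\eta_i}{\eta_l}|\le\log4$ for $i\ne l$.

In the expansion of $\|\sum_i\eta_i-\sum_i\eta_i'\|^2$, the $2k$ squared norms add up to at least $ka^2/2$. By \eqref{k}, the absolute values of the other terms have total expectation at most
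\[
4k^2\log4+b^4/k^2\le7\cdot10^{-5}ka^2 .
\]
So $\|\bar\eta-\bar\eta'\|\ge a/(2\sqrt k)$ with probability at least $0.9$. Further, $\E\|\bar h-\bar h'\|^2\le4b^2/k$, so for large $C$ we have $\|\bar h-\bar h'\|\le a/(4\sqrt k)$ with probability at least $0.9$. Thus, with probability at least $0.8$,
\[
\|\Delta\|\ge a/(80\sqrt k)\ge2a_0 .
\]
By \eqref{oracle}, $\E\phi_0(\Delta+\xi)-\E_0\phi_0\ge0.4-0.2\,\E_0\phi_0\ge0.3$. Lemma \ref{lem:D}(e) then gives $D(\Delta)\ge0.18$, contradicting \eqref{small}.
\end{proof}

To prove Theorem \ref{thm:upper}, take $a=C(a_0+b+b^{1/2}a_0^{3/4})$ and apply Proposition \ref{prop:cover} to $\Theta_a$. If $\Lambda\ge1$ and $f\in\Theta_{\Lambda a}$, then $f/\Lambda\in\Theta_a$, so $\SNR(f;\cL,r)\ge\Lambda^2c_\delta n^{-\delta}$. Proposition \ref{prop:power} with $\alpha=1/4$ gives
\[
\sqrt n\,\rho(\cF,r)\le C_\delta n^\delta(a_0+b+b^{1/2}a_0^{3/4}).
\]
The list $\{(\R^n,1)\}$ gives $\sqrt n\,\rho(\cF,r)\le C(b+n^{1/4})$. The smaller of these two bounds proves the theorem. \qed

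\subsection{Proof of Theorem \ref{thm:lower}}

By Lemma \ref{lem:D}(d) and (e), $\Theta$ is not testable at accuracy $r$ if some bounded random vector $\eta\in\Theta+\B(b)$ has $\E e^{\ip{\eta}{\eta'}}<e^{1/2}$, where $\eta'$ is an independent copy. Put
\[
a=c_*\min\{b^{1/2}a_0^{3/4},n^{1/4}\},
\]
where $c_*$ is a small absolute constant.

\emph{Case 1: $a\le\max(a_0,b)$.}
Let $\cF$ be a subspace of dimension $d$. Proposition \ref{prop:power} gives $\sqrt n\,\rho(\cF,0)\le C_*d^{1/4}$ for an absolute constant $C_*\ge1$. Take $d=\lfloor(a_0/C_*)^4\rfloor$, which lies in $[1,n]$ when $C_*\le a_0\le n^{1/4}$. Then $\rho(\cF,0)\le\rho_0$.

A vector $\eta$ with independent fair coordinates $\pm d^{-1/4}/2$ in an orthonormal basis of $\cF$ has $\E e^{\ip{\eta}{\eta'}}\le e^{1/32}$. Hence $\sqrt n\,\rho(\cF,r)\ge d^{1/4}/2\ge ca_0$. The choice $h=-f$ gives $\sqrt n\,\rho(\cF,r)\ge b$. This proves the theorem in this case.

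\emph{Case 2: $a>\max(a_0,b)$.}
Put $m=\lceil2a^2\rceil$, and let $\mathcal{B}=\{\beta\in\R^{m\times m}:\|\beta\|_*\le a\}$, viewed as a subset of $\R^{m^2}$. Let $\mathbf{M}$ be a $d\times m^2$ matrix with independent $N(0,1/d)$ entries. The matrix deviation inequality \citep{liaw2017} states that
\[
\E\sup_{\beta\in\mathcal{B}}\big|\,\|\mathbf{M}\beta\|-\|\beta\|\,\big|\le Cd^{-1/2}\,\E\sup_{\beta\in\mathcal{B}}|\ip{\mathbf{G}}{\beta}| ,
\]
where $\mathbf{G}$ is a standard Gaussian $m\times m$ matrix. The last expectation equals $a\,\E\|\mathbf{G}\|_\op\le2a\sqrt m$. So with $d=\lceil C'a^4/a_0^2\rceil$ and $C'$ a large absolute constant, we can fix $\mathbf{M}$ such that
\begin{align}\label{dev}
\big|\,\|\mathbf{M}\beta\|-\|\beta\|\,\big|\le a_0/2\qquad\text{for all }\beta\in\mathcal{B}.
\end{align}
We have $m^2+d\le Ca^4\le n$ if $c_*$ is small. Put $\varepsilon=b/(2a)\le1$. Let the design matrix be the stack of $I_{m^2}$, $\varepsilon\mathbf{M}$ and zero rows, so that
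\[
\cF=\{(\beta,\ \varepsilon\mathbf{M}\beta,\ 0):\beta\in\mathcal{B}\}.
\]

If $f\in\Theta_{a_0}$, then \eqref{dev} gives $a_0\le\|\beta\|+\|\mathbf{M}\beta\|\le2\|\mathbf{M}\beta\|+a_0/2$. So the second block of $f$ has squared norm at least $\varepsilon^2a_0^2/16$. The list made of that block alone, with weight one, has
\[
\SNR(f;\cL,0)\ge\frac{\varepsilon^2a_0^2}{16(\sqrt d+1)}\ge\frac{c\,b^2a_0^3}{a^4}\ge\frac{c}{c_*^4}.
\]
For small $c_*$, Proposition \ref{prop:power} gives $\rho(\cF,0)\le\rho_0$.

Now let $\beta=a\,uv^\top$, where $u$ and $v$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Then $\|\beta\|=\|\beta\|_*=a$, so the corresponding $f$ lies in $\Theta_a$. By \eqref{dev}, $h=(0,-\varepsilon\mathbf{M}\beta,0)$ has norm at most $2\varepsilon a=b$. For $\eta=f+h=(\beta,0,0)$, the sub-Gaussian bound for sums of signs gives
\[
\E e^{\ip{\eta}{\eta'}}=\E e^{a^2\ip{u}{u'}\ip{v}{v'}}\le\E e^{a^4\ip{u}{u'}^2/(2m)}\le(1-a^4/m^2)^{-1/2}\le\frac{2}{\sqrt3}<e^{1/2}.
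\]
Therefore $\sqrt n\,\rho(\cF,r)\ge a\ge c\sqrt n\,\Psi_n(\rho_0,r)$. \qed

\subsection{Proof of Theorem \ref{thm:sign}}

Work in the given basis. By the argument after Proposition \ref{prop:visible}, it suffices to show that $\Theta_a+\B(b)$ is visible for $a=2a_0+b$.

Let $\eta=\theta+h$ be a finitely supported random element of this set. Define $v$ by $v_l=\min(|\theta_l|,|\eta_l|)$. Then $0\le|\theta_l|-v_l\le|h_l|$, so $\|v\|\ge2a_0$. Let $s$ be an independent vector of fair signs, and take products of vectors coordinatewise. Convexity and sign invariance give $sv\in\cF$. By \eqref{oracle} and Lemma \ref{lem:D}(e), $D(sv)\ge1/2$.

Given $(\theta,h)$, and independently of $s$, draw signs $s_l'$ with means $v_l/\eta_l$, where $0/0=0$. Then $\E(ss'\eta\mid s,\theta,h)=sv$. Moreover, $ss'$ is a vector of fair signs independent of $\eta$. By Lemma \ref{lem:D}(b), (a) and (c),
\[
\tfrac12\le D(sv)\le D(ss'\eta)\le D(\eta)\le D_2(\eta).
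\]
This proves visibility. \qed

\end{document}
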